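\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\alg}{{\textsc{alg}}}
\newcommand{\opt}{{\textsc{opt}}}
\newcommand{\ross}{{\textsc{ross}}}
\newcommand{\rows}{{\textsc{rows}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lev}{\operatorname{lev}}
\allowdisplaybreaks

\begin{document}

\title{Workflows on Spot Instances: A Tight $\Theta(K^{h/(h+1)})$ Competitive Ratio for Fixed Depth $h$ and Comparable Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Work with a hard deadline can run on spot instances, which may be unavailable, or on on-demand instances, which cost $K$ times more. For a single job with a loose deadline, a recent randomized policy has competitive ratio $\sqrt K$. This paper treats workflows: arbitrary acyclic graphs of tasks on any number of spot pools. In our model time slots are short, switching is free, and the scheduler commits to each slot before seeing its availability. Suppose that the depth $h$ is fixed, and that all task lengths and the deadline slack are at least a fixed fraction of the critical path. We prove that the optimal randomized competitive ratio is then $\Theta(K^{h/(h+1)})$ when the number of tasks is unrestricted, and $\Theta(\min\{K^{h/(h+1)},n^{1/3}K^{2/3}\})$ with at most $n$ tasks. The policy that attains these bounds solves one minimum cut per slot and never misses the deadline. The matching lower bound uses several pools when $h\ge3$. On a single pool, a chain of two tasks already forces $\Omega(K^{2/3})$, and the exponent still tends to $1$ as the depth grows.
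\end{abstract}

\section{Introduction}

Spot instances let a cloud customer use a provider's spare machines at a fraction of the on-demand price. The discount carries no promise of availability, so a customer with a deadline must decide when to stop waiting and pay in full. Many time-critical computations are \emph{workflows}. An analytics query or a training pipeline is a directed acyclic graph (DAG) of tasks. The tasks occupy very different numbers of machines, and they may need different instance types, each with its own outages.

The worst-case theory of this decision has concentrated on one job. Wu et al.~\cite{wu24} formulated the problem and introduced the Uniform Progress policy. Its competitive ratio is linear in the price ratio $K$, like that of never using a spot instance. Bhuyan, Bhatia, Kodialam and Lakshman~\cite{ross} then gave a randomized policy, \ross{}, with ratio $\sqrt K$ for loose deadlines. It buys a small amount of on-demand time at a random position. An adversary can then exhaust the policy's slack only by making the offline optimum pay as well.

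We ask what remains of this guarantee when tasks depend on one another. A delay in a narrow task passes to its descendants, which may be far wider. An offline scheduler removes that delay cheaply, because it knows which narrow task matters. An online scheduler cannot afford to protect all of them. It is therefore not evident that any sublinear ratio survives as the number of tasks grows.

We show that one does when the depth is bounded and the time scales are comparable. Our policy, \rows{} (Randomized Online Workflow Scheduler), gives every waiting task a budget proportional to its own work. Waiting tasks combine these budgets to buy on-demand time for the ancestors that currently hold them up. Under this rule, the amount of work that falls behind the optimum can grow only by a controlled factor from one level of the DAG to the next.

\noindent\textit{Main Contributions:} We use the slotted model of Section~\ref{sec:model}, which has no changeover delay. Let $h$ be the depth and $n$ the number of tasks. The \emph{spread} $\Delta$ is the critical path length divided by the smaller of the shortest task length and the deadline slack.
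\begin{itemize}
\item \textbf{A guarantee for every DAG.} When slots are short enough, \rows{} has competitive ratio at most
\[
14\min\big\{(\Delta K)^{h/(h+1)},\ (h\Delta nK^2)^{1/3}\big\}
\]
(Theorem~\ref{thm:upper}). The first term does not depend on the number of tasks, their widths, or the number of pools.
\item \textbf{A matching lower bound.} For fixed $h$ and $\Delta$, no randomized policy improves the worst case by more than a constant factor (Theorem~\ref{thm:lower}). Thus $\sqrt K$ begins a sequence $K^{1/2},K^{2/3},K^{3/4},\dots$ indexed by depth. The construction uses one pool for $h\le2$ and at most $K^{1/(h+1)}$ pools in general. It also shows that some restriction on $\Delta$ is necessary.
\item \textbf{Depth matters even on one pool.} For each fixed odd $h\ge5$, one pool and bounded spread suffice to force $\Omega(K^{1-4/(h+3)})$. This holds even if the scheduler sees each slot's availability before acting (Theorem~\ref{thm:one}).
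\end{itemize}

\section{Related Work}

The closest work is~\cite{ross}, from which we take the cost model and the idea of random on-demand rental. Switching to on-demand when slack runs out is the safety rule of~\cite{wu24}. SkyNomad~\cite{skynomad} extends the single-job setting to several regions using predictions of availability. Square-root ratios also arise from uncertain prices in online search~\cite{elyaniv}.

For workflows, Poola et al.~\cite{poola} use the slack of the critical path to decide when to leave the spot market. X.~Wu et al.~\cite{wudag} convert a DAG to a chain and allocate task deadlines from the average availability. FaaSpot~\cite{faaspot} identifies and protects tasks whose preemption would cascade. To our knowledge, no competitive ratio sublinear in $K$ was known for general workflows under adversarial availability.

Paying to accelerate critical tasks is the subject of the time--cost tradeoff problem~\cite{kelley,fulkerson}, whose linear version can be solved by repeated minimum cuts~\cite{phillips}. Depth governs the offline approximability of its discrete version~\cite{daboul}. The cut problem inside \rows{} is the selection problem of Rhys~\cite{rhys} and Balinski~\cite{balinski}. Our contribution is its online use and the analysis across time. The lower bounds average over random inputs, following Yao~\cite{yao}.

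\section{System Model}\label{sec:model}

A workflow is a DAG on $n$ tasks, known to the scheduler. We write $u\prec v$ if $u$ is a proper ancestor of $v$. Task $u$ has an integer \emph{length} $L_u\ge1$, a \emph{width} $w_u>0$ that measures the machines it occupies, and \emph{work} $W_u=w_uL_u$. Let $W(U)=\sum_{u\in U}W_u$, and let $W$ be the total work. The \emph{level} $\lev(u)$ is the largest number of tasks on a path ending at $u$, and the \emph{depth} $h$ is the largest level. Let $L$ be the largest total length of a path. All tasks must finish by an integer deadline $D>L$.

Each task belongs to a spot \emph{pool}. A \emph{trace} states whether each pool is up or down in each slot $[t,t+1)$. A task is \emph{waiting} until its ancestors have finished, and is then \emph{ready} until it has made $L_u$ units of progress. In each slot, the scheduler may leave a ready task $u$ idle or choose one of two actions:
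\begin{itemize}
\item \textbf{On-demand:} $u$ advances one unit at cost $Kw_u$, where $K>1$.
\item \textbf{Spot request:} if its pool is up, $u$ advances one unit at cost $w_u$. Otherwise there is no progress and no cost.
\end{itemize}
The scheduler chooses first and learns the state of the pools afterwards. A ready task that does not advance is said to \emph{stall}. Pools have no capacity limit. As in the analysis of~\cite{ross}, progress is never lost and switching is free.

\subsection{Competitive Analysis}

If a schedule runs each task $u$ on-demand for $g_u$ slots, its \emph{on-demand work} is $B=\sum_u w_ug_u$, and its cost is
\begin{equation}\label{eq:cost}
W+(K-1)B .
\end{equation}

\begin{definition}
An online policy \alg{}, possibly randomized, must meet the deadline with probability one on every trace. Its competitive ratio on a given workflow and deadline is
\[
CR_{\alg}=\sup_{\text{traces}}\frac{\E[\mathrm{Cost}_{\alg}]}{\mathrm{Cost}_{\opt}},
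\]
where \opt{} is a cheapest feasible schedule for the trace.
\end{definition}

By~\eqref{eq:cost}, every policy has ratio at most $K$.

\subsection{Impact of Deadlines on a Workflow}

Let $e_u$ be the largest total length of a chain of ancestors of $u$. This is the earliest time at which $u$ can be ready. Let $d_u$ be $D$ minus the largest total length of a chain of descendants of $u$. Every feasible schedule finishes $u$ by time $d_u$. If a ready task has $r_u(t)$ units left at time $t$, its \emph{slack} is $d_u-t-r_u(t)$. We call the task \emph{locked} once its slack is zero, which is the point of no return of~\cite{ross}.

The shortest time scale and the \emph{spread} of an instance are
\[
\ell=\min\Big\{D-L,\ \min_u L_u\Big\},\qquad \Delta=L/\ell .
\]
We have $\Delta\ge h$, with equality when all tasks have the same length and the deadline leaves at least that much to spare. Also,
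\begin{equation}\label{eq:float}
d_u-e_u-L_u\ge D-L\ge\ell\quad\text{for every }u.
\end{equation}
Using shorter slots increases $\ell$ and leaves $\Delta$ unchanged. A lower bound on $\ell$ is therefore a condition on the time resolution.

\subsection{Single Jobs v/s Workflows}

The order of moves within an instant is implicit in~\cite{ross}, where the adversary may revoke a spot instance as soon as the scheduler turns to it. Choosing before observing makes this precise, and it reproduces their deterministic lower bound. Indeed, if the pool is up exactly when a deterministic policy runs a single job on-demand, the policy's ratio is $K$.

With the opposite order, a single job has ratio $1$: use spot whenever it is up, and otherwise use on-demand only at zero slack. Our first result shows that workflows are hard under either order. Constants in $\Omega_h(\cdot)$ depend only on $h$.

\begin{theorem}\label{thm:one}
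Fix an odd $h\ge5$. For every $K\ge2$ and infinitely many $\ell$, there is a workflow of depth $h$ on one pool, with task lengths in $[\ell,3\ell]$, such that for every $D\ge L+\ell$ every online policy has
\[
CR_{\alg}=\Omega_h\big(K^{1-4/(h+3)}\big).
\]
This holds even if the policy sees the state of the pool in the current slot before choosing.
\end{theorem}

No bound $O(K^\alpha)$ with a fixed $\alpha<1$ can therefore hold at every depth. We next determine the exponent for each depth.

\section{Randomized Workflow Processing}\label{sec:alg}

\rows{} uses the parameters
\begin{gather*}
\Gamma=\min\big\{(\Delta K)^{h/(h+1)},\ (h\Delta nK^2)^{1/3}\big\},\\
\eps=\min\{\Gamma/K,\,1/4\},\qquad \beta=4\eps/\Delta,\qquad q=\lceil\eps\ell\rceil .
\end{gather*}
It rents on-demand for three reasons.
\begin{enumerate}
\item \textbf{Self-protection.} Every task runs its first $q$ and last $q$ units on-demand. In between, it uses on-demand with probability $\eps$ in each slot, until it has stalled $\ell$ times. A \emph{light} task, meaning one with $W_u\le\eps W/n$, always runs on-demand.
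\item \textbf{Sponsorship.} Waiting tasks pay for the ready tasks that determine when they can start, as described below.
\item \textbf{Completion.} A locked task runs on-demand until it finishes.
\end{enumerate}

For $u\prec v$, let $p(u,v)$ be the largest total length of the interior tasks of a path from $u$ to $v$. The \emph{forecast} of a waiting task $v$ is the earliest time at which it can still become ready:
\begin{equation}\label{eq:forecast}
F_v(t)=\max_{u\prec v,\ u\text{ ready at }t}\big(t+r_u(t)+p(u,v)\big).
\end{equation}
Let $N_t(v)$ be the set of maximizers, and let $N_t(Z)=\bigcup_{v\in Z}N_t(v)$. In slot $t$, \rows{} picks a set $Z_t$ of waiting tasks that maximizes
\begin{equation}\label{eq:select}
\beta W(Z)-W(N_t(Z)),
\end{equation}
and runs all of $N_t(Z_t)$ on-demand. The maximizer is found by a minimum cut~\cite{rhys,balinski}. The network has an arc of capacity $\beta W_v$ from the source to each waiting $v$, infinite arcs from $v$ to $N_t(v)$, and an arc of capacity $W_u$ from each ready $u$ to the sink.

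\begin{algorithm}[t]
\caption{\rows: Randomized Online Workflow Scheduler}
\begin{algorithmic}[1]
\For{$t=0,1,\dots,D-1$}
  \State $Z_t\gets$ a maximizer of~\eqref{eq:select}
  \For{each ready task $u$}
    \If{$u$ is locked, light, or in $N_t(Z_t)$}
      \State Run $u$ on-demand
    \ElsIf{$r_u(t)>L_u-q$ or $r_u(t)\le q$}
      \State Run $u$ on-demand
    \ElsIf{$u$ has stalled fewer than $\ell$ times}
      \State Flip a fresh coin with $\Pr[\text{heads}]=\eps$
      \State Heads: on-demand. Tails: request spot
    \Else
      \State Request spot for $u$
    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
\rows{} always meets the deadline. For every workflow, every assignment of tasks to pools, and every $D>L$ such that $\ell\ge6h\sqrt K\ln K$,
\[
CR_{\rows}\le14\min\big\{(\Delta K)^{h/(h+1)},\ (h\Delta nK^2)^{1/3}\big\}.
\]
\end{theorem}

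The exponent comes from the following balance, for fixed $h$ and $\Delta$. The first two rules cost $O(\eps KW)$. To overtake \rows{} within a task, \opt{} must buy an $\Omega(\eps)$ fraction of that task. At each later level, the work on which \rows{} trails grows by a factor $O(1/\eps)$. The ratio is thus $O(\eps K+\eps^{-h})$.

For one job, Theorem~\ref{thm:upper} gives $O(\sqrt K)$ at any fixed $D/L>1$, whereas~\cite[Theorem~3]{ross} states a lower bound linear in $K$ for tight deadlines. The argument there assumes that a policy stops randomizing at a time fixed in advance, which our model does not require. Our proofs do not rely on the theorems of~\cite{ross}.

\subsection{Optimality of \rows{}}

\begin{theorem}\label{thm:lower}
Fix $h\ge1$. Let $K\ge2$ and $n\ge h$, and let $\lambda\in[1,K]$ be an integer, with $\lambda=1$ if $h=1$. For every large enough even $\ell$, there is a workflow of depth $h$, with at most $n$ tasks and at most $K^{1/(h+1)}$ pools, with the following property. For every $D\ge L+\ell$, the spread is $\lambda+h-1$ and every online policy has
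\[
CR_{\alg}=\Omega_h\Big(\min\big\{(\lambda K^h)^{1/(h+1)},\ (\lambda nK^2)^{1/3}\big\}\Big).
\]
For $h=2$, the workflow is a chain of two tasks on one pool.
\end{theorem}

Taking $\lambda=1$ matches Theorem~\ref{thm:upper}.

\begin{corollary}
Fix $h\ge1$ and $\Delta_0\ge h$, and let $K\ge2$ and $n\ge h$. Over instances with depth $h$, spread at most $\Delta_0$, at most $n$ tasks, any number of pools, and $\ell\ge6h\sqrt K\ln K$, the optimal worst-case competitive ratio is
\[
\Theta\big(\min\{K^{h/(h+1)},\ n^{1/3}K^{2/3}\}\big).
\]
\end{corollary}

The bound on the spread cannot be dropped. For two-task chains with spread at most $\Delta\in[2,K]$ and short slots, the two theorems give the tight ratio $\Theta((\Delta K^2)^{1/3})$, which is linear in $K$ at $\Delta=K$.

\section{Proofs}\label{sec:proofs}

\subsection{Tools for the Lower Bounds}

Both lower bounds use a tree $\mathcal T(k,M,\theta)$, where $k\ge0$ and $M\ge1$ are integers and $0<\theta\le1/M$. It has levels $1,\dots,k+2$, with edges directed toward the root at level $k+2$. Each node at level $3$ or higher has $M$ predecessors, labelled $0,\dots,M-1$. Each node at level $2$ has one predecessor, a leaf. The leaves and the root have label $0$. There are $M^k$ leaves and at most $(k+2)M^k$ nodes.

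The root has length $\ell$ and work $1$. On any other level $i$, all nodes have the same length $\ell_i$ and the same work, chosen so that the nodes sharing a label have total work $\theta$. The tree has total work at most $k+2$.

The adversary draws independent uniform labels $J_2,\dots,J_{k+1}$ and sets $J_1=J_{k+2}=0$. The \emph{hidden path} $u_1,\dots,u_{k+2}$ is the leaf-to-root path with these labels. Before time $D-\ell$, the trace consists of one \emph{stage} for each level. The last $\ell$ slots form an ending, which is either \emph{calm} (all pools are up) or \emph{hostile}. A policy behaves identically on the two versions before $D-\ell$.

In both constructions, the trace through stage $i$ is independent of the labels after $J_i$. Condition on that part of the trace, on $J_1,\dots,J_i$, and on the policy's random bits. Then $u_i$ is uniform among the level-$i$ nodes with label $J_i$, whose widths sum to $\theta/\ell_i$ for $i\le k+1$. Let $O_i$ count the slots of stage $i$ in which \alg{} runs $u_i$ on-demand. If the expected on-demand work of \alg{} is at most $A$ on every calm trace, it follows that
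\begin{equation}\label{eq:hidden}
\E[O_i]\le \frac{A\ell_i}{\theta}\quad(i\le k+1),\qquad \E[O_{k+2}]\le A\ell .
\end{equation}

The \emph{lead} of \alg{} over a reference schedule along a path is the difference between their total progress on that path.

\begin{lemma}\label{lem:lead}
Suppose that before time $T$ a reference schedule advances along a path in every slot except some marked slots. Suppose that in each marked slot its first unfinished task on the path has at least $m$ units left, and that task's pool is down. Let $H$ count the marked slots in which \alg{} runs that same task on-demand. Then the lead $s$ of \alg{} at time $T$ satisfies $\min\{s,m\}\le H$.
\end{lemma}

\begin{proof}
Assume $H<m$. We show by induction on time that the lead is at most the number of slots counted so far. The lead cannot grow in an unmarked slot. At the start of a marked slot it is less than $m$, so \alg{} has not finished the reference's current task. If \alg{} has not finished the preceding task of the path, the lead is negative before the slot and at most zero after it. Otherwise \alg{} can advance only by running the current task on-demand, and then the slot is counted.
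\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

\noindent\textbf{The workflow.} Write $h=2k+3$ and let $M=\lfloor K^{1/(k+3)}\rfloor$. For any integer $\delta\ge1$, put $\eta=(2k+1)\delta\ge3\delta$ and $\ell=M\eta$. Take $\mathcal T(k,M,1/M)$ with all lengths equal to $\ell$. On each edge from a node labelled $j$ to a node labelled $j'$, insert a \emph{connector} task of length $2\ell+(j'-j)\eta$. Give the connectors total work $1/K$. The depth is $h$, and every leaf-to-root path has length $L=(3k+4)\ell$. Below, levels refer to the original tree.

\noindent\textbf{The trace.} Stage $i$ starts at $S_i$, where $S_1=0$ and $S_i=3(i-1)\ell+(2i-3)\delta$ for $i\ge2$. Note that $S_{k+2}=L-\ell+\eta\le D-\ell$. Put $t_i=S_i+J_i\eta$. The pool is down exactly during
\begin{itemize}
\item $[0,\delta)$ in stage $1$;
\item $[t_i,t_i+\delta)$ and $[t_i+\ell-2\delta,\,t_i+\ell-\delta)$ in each stage $i=2,\dots,k+1$;
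\item the whole last stage $[S_{k+2},D-\ell)$;
\item the first $\delta$ slots of the ending, if it is hostile.
\end{itemize}

\noindent\textbf{Offline schedules.} The reference schedule runs each connector on-demand as soon as it is ready. It starts a level-$i$ node labelled $j$ at time $S_i+j\eta$ and runs it on spot. Each leaf stalls $\delta$ times. For $2\le i\le k+1$, a node labelled $J_i$ meets both outages of its stage and stalls $2\delta$ times. Since $\eta\ge3\delta$, a node with a smaller label finishes before the second outage, and one with a larger label starts after the first. Those nodes stall at most $\delta$ times. The connector lengths now show that all starting times are feasible. The root runs in the ending, so a calm trace costs at most $k+3$.

On a hostile trace, run $u_1$ on-demand during $[0,\delta)$, and start every later task on the hidden path $\delta$ slots earlier. This is feasible, because the other branches into that path come from nodes labelled differently from $J_i$, and so arrive at least $\delta$ slots early. The root gains $\delta$ units before $S_{k+2}$ and finishes on spot. The leaf has work $M^{-k-1}$ and $\delta/\ell\le1/M$, so this schedule costs at most $k+3+KM^{-k-2}$.

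\noindent\textbf{The online policy.} If \alg{} has ratio $c$, then~\eqref{eq:hidden} holds with $A=c(k+3)/(K-1)$. Seeing the current slot does not affect its derivation. Apply Lemma~\ref{lem:lead} to the hidden path, connectors included, with $T=D-\ell$ and $m=\delta$, marking all down slots. By~\eqref{eq:hidden}, $\E[H]\le(k+2)AM\ell$.

If $(k+2)AM\ell>\delta/2$, then $c=\Omega_h(K/M^2)$. Otherwise $\E[H]\le\delta/2$. The lead $s$ is the progress of \alg{} on the root at time $D-\ell$. The hostile ending has only $\ell-\delta$ up slots, so \alg{} runs the root on-demand for at least $\delta-\min\{s,\delta\}\ge\delta-H$ slots. Its expected cost is then at least $K\delta/(2\ell)=\Omega_h(K/M)$. In both cases,
\[
c=\Omega_h\big(\min\{K/M^2,\,M^{k+1}\}\big)=\Omega_h\big(K^{(k+1)/(k+3)}\big),
\]
and $(k+1)/(k+3)=1-4/(h+3)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

A locked task never stalls, so a task that becomes ready with nonnegative slack finishes by $d_u$. Since $d_u\le d_v-L_v$ for $u\prec v$, induction shows that every task does so. The deadline is met.

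If $\Gamma>K/4$, the ratio is at most $K<4\Gamma$. Assume therefore that $\eps=\Gamma/K\le1/4$. Since $\Gamma\ge\sqrt K$, we have $\eps\ge K^{-1/2}$ and $K\ge16$. Define
\[
\gamma=\frac{\eps\ell}{6h}\ \ge\ \ln K\ \ge\ 2 .
\]
Note that $q\le2\eps\ell$ and $\beta\le1$. Fix a trace. Let $R_u$ and $C_u$ be the times at which $u$ becomes ready and finishes under \rows{}.

\medskip
\noindent\textbf{Step 1: The cost of precaution.}
For a waiting task $v$, the number $F_v(t)-t$ is the largest total remaining length of a chain of its ancestors. The first unfinished tasks of the longest such chains form $N_t(v)$. At most one task of a chain advances in a slot. Set $F_v(R_v)=R_v$. It follows that
\begin{itemize}
\item $F_v$ goes from $e_v$ to $R_v$, rising by $0$ or $1$ in each slot;
\item $F_v$ does not rise in a slot $t$ with $v\in Z_t$.
\end{itemize}

\begin{lemma}\label{lem:budget}
The expected on-demand work due to self-protection and sponsorship is at most $11\eps W$.
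\end{lemma}

\begin{proof}
Light tasks contribute at most $\eps W$. The first and last $q$ units of all tasks contribute at most $4\eps W$. Task $u$ flips at most $L_u+\ell\le2L_u$ coins, so heads contribute at most $2\eps W$ in expectation.

The empty set is allowed in~\eqref{eq:select}, so $W(N_t(Z_t))\le\beta W(Z_t)$. All lengths are at least $\ell$. The tasks sponsored in slot $t$ thus have total width at most $\beta W(Z_t)/\ell$. A task $v$ belongs to $Z_t$ in at most $e_v\le L$ slots, because $F_v(t)-t$ never rises and drops by one in each such slot. Sponsorship therefore contributes at most $\beta LW/\ell=4\eps W$.
\end{proof}

\noindent\textbf{Step 2: Delayed tasks have heavy causes.}
Comparing $Z_t$ with $Z_t\cup Y$ in~\eqref{eq:select} gives, for every set $Y$ of waiting tasks outside $Z_t$,
\begin{equation}\label{eq:hall}
W\big(N_t(Y)\setminus N_t(Z_t)\big)\ge\beta W(Y).
\end{equation}
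This concerns a single slot, while one ancestor may delay different descendants in many different slots. The next lemma chooses a slot for each descendant so that no ancestor is counted more than twice.

\begin{lemma}\label{lem:charge}
Let $Y$ be any set of tasks $v$ with $R_v>e_v$. There is a set $U$ with $W(U)\ge\beta W(Y)/2$ such that every $u\in U$ has a descendant $v\in Y$ with
\begin{equation}\label{eq:cause}
C_u+p(u,v)\ge R_v-1 .
\end{equation}
\end{lemma}

\begin{proof}
For $v\in Y$, let $\tau_v$ be the first slot $t$ in which $v$ is waiting, $F_v(t)=R_v-1$, and $v\notin Z_t$. Such a slot exists, since the slot in which $F_v$ rises to $R_v$ qualifies. Put
\[
Y_t=\{v\in Y:\tau_v=t\},\qquad U_t=N_t(Y_t)\setminus N_t(Z_t),
\]
and $U=\bigcup_tU_t$. By~\eqref{eq:hall}, $\sum_tW(U_t)\ge\beta W(Y)$.

For a ready task $u$, write $f_u(t)=t+r_u(t)$. This is nondecreasing and at most $C_u$. If $u\in U_t$, then for some $v\in Y_t$,
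\[
f_u(t)+p(u,v)=R_v-1\quad\text{and}\quad C_u+p(u,v)\le R_v .
\]
This proves~\eqref{eq:cause} and shows that $f_u(t)\in\{C_u-1,C_u\}$.

Suppose that $u\in U_t\cap U_{t'}$ with $t<t'$ and $f_u(t)=f_u(t')$. Choose $v\in Y_{t'}$ with $u\in N_{t'}(v)$. Then
\[
R_v-1=F_v(t')\ge F_v(t)\ge f_u(t)+p(u,v)=R_v-1 .
\]
Hence $F_v(t)=R_v-1$ and $u\in N_t(v)$. Since $u\notin N_t(Z_t)$, we get $v\notin Z_t$. So $\tau_v\le t$, which contradicts $\tau_v=t'$. Each task therefore lies in at most two of the sets $U_t$, and $2W(U)\ge\beta W(Y)$.
\end{proof}

\noindent\textbf{Step 3: Comparison within one task.}
Let $R_u^*$ and $C_u^*$ be the ready and finishing times under \opt{}. Let $g_u$ be the number of on-demand slots that \opt{} gives to $u$, and let $B^*=\sum_uw_ug_u$. For $z\ge0$, define
\[
\psi(z)=\tfrac{\eps}{2}\min\{z,\ell\}.
\]
This is the lead that \rows{} should have earned after a delay of $z$ slots. The function $\psi$ is nondecreasing, subadditive and $1$-Lipschitz, and its maximum is $\eps\ell/2=3h\gamma\le q$. We measure the shortfall from this lead by
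\begin{align*}
x_u&=R_u-R_u^*+\psi(R_u-e_u),\\
y_u&=C_u-C_u^*+\psi(C_u-e_u-L_u).
\end{align*}
Say that $u$ \emph{starts late} if $x_u>3\gamma(\lev(u)-1)$, and that it \emph{finishes late} if $y_u>3\gamma\lev(u)-\gamma$. A task that becomes locked has $C_u=d_u\ge C_u^*$, so $y_u\ge3h\gamma$ by~\eqref{eq:float}. Hence \emph{every locked task finishes late}.

A \emph{test} of $u$ is a coin that $u$ flips in a slot where its pool is down. Call $u$ \emph{unlucky} if at some time its tests have produced $\alpha_0$ tails and $\alpha_1$ heads with $\eps\alpha_0/2-\alpha_1\ge\gamma$. The process $\exp(\eps\alpha_0/2-\alpha_1)$ is a supermartingale, because
\[
(1-\eps)e^{\eps/2}+\eps e^{-1}\le(1-\eps/2)^2e^{\eps/2}+\eps/2\le1 .
\]
By Ville's inequality, a nonnegative supermartingale started at $1$ reaches $e^\gamma$ with probability at most $e^{-\gamma}$. So $u$ is unlucky with probability at most $1/K$.

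Call $u$ a \emph{seed} if it is not light, and either it is unlucky or $g_u>\gamma$. Let $\sigma$ be the total work of the seeds. A task with $g_u>\gamma$ has $W_u\le w_ug_uL/\gamma$, so
\begin{equation}\label{eq:seeds}
\E[\sigma]\le\frac WK+\frac{6h\Delta}{\eps}B^* .
\end{equation}

\begin{lemma}\label{lem:local}
A task that finishes late is a seed or starts late.
\end{lemma}

\begin{proof}
Suppose that $u$ is not a seed and that $x_u\le X$, where $X=3\gamma(\lev(u)-1)$. We must show $y_u\le X+2\gamma$. Let $I=C_u-R_u-L_u$ be the number of stalls of $u$. If $I=0$, then $y_u\le x_u$, since $C_u^*\ge R_u^*+L_u$.

Assume $I>0$. Then $u$ is not light, so it is not unlucky and $g_u\le\gamma$. Let $\pi(t)$ be the progress of \opt{} on $u$ at time $t$ minus that of \rows{}. At $t_0=R_u+q$, \rows{} has made $q$ units, so
\[
\pi(t_0)\le\max\{R_u-R_u^*,\,-q\}\le X-\psi(R_u-e_u).
\]
Let $t_1>t_0$ be the end of the last slot in which $u$ stalls. During $[t_0,t_1)$, \rows{} advances in every up slot. Its first $\min\{I,\ell\}$ stalls are tails of tests. As $u$ is not unlucky, \rows{} also advances in at least $\psi(I)-\gamma$ down slots of this interval. \opt{} advances in at most $\gamma$ down slots. By subadditivity,
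\begin{equation}\label{eq:pi}
\pi(t_1)\le X+2\gamma-\psi(C_u-e_u-L_u).
\end{equation}
The right side is at most $3h\gamma\le q$. \rows{} has more than $q$ units left at $t_1$, since it has just stalled. Thus \opt{} has not finished $u$ at $t_1$ either. \rows{} never stalls on $u$ after $t_1$, so $C_u-C_u^*\le\pi(t_1)$. Now~\eqref{eq:pi} gives $y_u\le X+2\gamma$.
\end{proof}

\noindent\textbf{Step 4: Propagation through the levels.}
Let $\Lambda_i$ be the work of the tasks of level at most $i$ that finish late, with $\Lambda_0=0$. Let $Y$ be the set of tasks of level at most $i$ that start late. Each $v\in Y$ has $R_v>e_v$, since otherwise $x_v=e_v-R_v^*\le0$. Take $U$ from Lemma~\ref{lem:charge}, and let $u\in U$ and $v\in Y$ satisfy~\eqref{eq:cause}. Precedence gives
\[
R_v^*\ge C_u^*+p(u,v),\qquad e_v\ge e_u+L_u+p(u,v).
\]
Combining these with~\eqref{eq:cause},
\begin{align*}
C_u-C_u^*&\ge R_v-R_v^*-1,\\
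C_u-e_u-L_u&\ge R_v-e_v-1 .
\end{align*}
So $y_u\ge x_v-2$. Since $\gamma\ge2$ and $\lev(u)\le\lev(v)-1$, the task $u$ finishes late and has level at most $i-1$. Therefore $W(Y)\le(2/\beta)\Lambda_{i-1}$, and Lemma~\ref{lem:local} gives
\[
\Lambda_i\le\sigma+(2/\beta)\Lambda_{i-1}.
\]
As $2/\beta=\Delta/(2\eps)\ge2$, we obtain, for every outcome of the coins,
\begin{equation}\label{eq:amplify}
\Lambda_h\le2\Big(\frac{\Delta}{2\eps}\Big)^{h-1}\sigma .
\end{equation}

\noindent\textbf{Step 5: The two bounds.}
Locked tasks have total work at most $\Lambda_h$. By~\eqref{eq:cost} and Lemma~\ref{lem:budget},
\begin{equation}\label{eq:total}
\E[\mathrm{Cost}_{\rows}]\le(1+11\Gamma)W+(K-1)\E[\Lambda_h].
\end{equation}

Suppose first that $\Gamma=(\Delta K)^{h/(h+1)}$. Then $(\Delta/\eps)^h=\Gamma$. Using~\eqref{eq:seeds}, \eqref{eq:amplify} and $h\le2^{h-1}$,
\[
\E[\Lambda_h]\le2\Gamma W/K+12\Gamma B^* .
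\]
So~\eqref{eq:total} is at most $14\Gamma\,(W+(K-1)B^*)=14\Gamma\,\mathrm{Cost}_{\opt}$.

Suppose instead that $\Gamma^3=h\Delta nK^2$. If some task that is not light has $g_u>\gamma$, then
\[
B^*\ge\frac{\gamma W_u}{L}\ge\frac{\eps^2W}{6h\Delta n}=\frac{W}{6\Gamma}.
\]
\rows{} pays at most $KW$ and \opt{} pays at least $KB^*$, so the ratio is at most $6\Gamma$. If there is no such task, every seed is unlucky, and a seed exists with probability at most $n/K$. Without seeds, $\Lambda_h=0$ by~\eqref{eq:amplify}. Hence $\E[\Lambda_h]\le nW/K$. Since $n\le\Gamma^3/K^2\le\Gamma$, the bound~\eqref{eq:total} is at most $13\Gamma W$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The outages in this construction are rare and random. An offline schedule pays only for the down slots. An online policy must buy a large part of a task to cover a comparable number of them. We treat $h\ge2$ first.

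\noindent\textbf{The workflow.} Let $M=1$ if $h=2$. Otherwise let
\[
M=\Big\lfloor\min\big\{(K/\lambda)^{1/(h+1)},\ (n/h)^{1/(h-2)}\big\}\Big\rfloor .
\]
Put $\theta=(\lambda M^{h-2}/K)^{1/3}$. Then $\theta\le1/M$, because $\lambda M^{h+1}\le K$. Take $\mathcal T(h-2,M,\theta)$ with $\ell_1=\lambda\ell$ and all other lengths equal to $\ell$. A node labelled $j$ uses pool $j$. There are at most $hM^{h-2}\le n$ tasks, $W\le h$, and $L=(\lambda+h-1)\ell$.

Set $\delta=\lfloor\theta\ell/(2h)\rfloor$, and take $\ell$ large enough that $\delta\ge64h$. Then $\delta\le\ell/(2h)$ and $\ell\le4h\delta/\theta$.

\noindent\textbf{The trace.} For $i<h$, stage $i$ is $[T_{i-1},T_i)$, where $T_0=0$ and $T_i=T_{i-1}+\ell_i+\delta$. In this stage, pool $J_i$ has exactly $\delta$ down slots and all other pools are up. Each of the first $\ell_i/2$ slots is down independently with probability $4\delta/\ell_i$, until $\delta$ down slots have occurred. Any missing down slots are placed immediately after these $\ell_i/2$ slots.

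The number of missing slots is $(\delta-\xi)^+$, where $\xi$ is binomial with mean $2\delta$. Since $(\delta-\xi)^+\le(\xi-2\delta)^2/(4\delta)$, its expectation is at most $1/2$.

Stage $h$ is $[T_{h-1},D-\ell)$, and pool $0$ is down throughout it. This is well defined because $(h-1)\delta\le\ell\le D-L$. In the hostile ending, each slot of pool $0$ is down independently with probability $\rho=\delta/(4\ell)$, until $\delta$ down slots have occurred. All other slots are up.

\noindent\textbf{Offline schedules.} The reference schedule starts all of level $i<h$ at time $T_{i-1}$ and runs the root in the ending, using spot only. On a calm trace it is feasible and costs $W\le h$.

On a hostile trace, run $u_1$ on-demand in the $\delta$ down slots of stage $1$. It finishes at $T_1-\delta$, and $u_2$ becomes ready. Suppose that $u_i$ is ready at $T_{i-1}-\delta$, where $2\le i<h$. The outages of stage $i-1$ are over by then, so $u_i$ finishes on spot by $T_i-\delta$. The other predecessors of $u_{i+1}$ use pools that are up throughout stage $i$. They too finish by $T_i-\delta$, under the reference schedule.

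By induction, the root makes $\delta$ units of progress before $T_{h-1}$, and so can finish on spot in the hostile ending. Thus $\mathrm{Cost}_{\opt}\le h+Kb$, where
\begin{equation}\label{eq:b}
b=\frac{\delta}{\lambda\ell}\cdot\frac{\theta}{M^{h-2}}\le\frac{\theta^2}{\lambda M^{h-2}}=\frac1{\theta K}.
\end{equation}

\noindent\textbf{The online policy has little lead.} If \alg{} has ratio $c$, then~\eqref{eq:hidden} holds with $A=ch/(K-1)$. If $A>\theta/(1024h)$, then $c=\Omega_h(\theta K)$. Assume otherwise.

Apply Lemma~\ref{lem:lead} to the hidden path with $T=D-\ell$ and $m=\ell/2$, marking the down slots of all stages. In the first $\ell_i/2$ slots of a stage $i<h$, \alg{} chooses before the slot's state is drawn. So this stage contributes to $\E[H]$ at most
\[
\frac{4\delta}{\ell_i}\,\E[O_i]+\frac12\le\frac{4\delta A}{\theta}+\frac12 .
\]
Stage $h$ contributes at most $A\ell\le4h\delta A/\theta$. Altogether,
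\[
\E[H]\le\frac{8h\delta A}{\theta}+\frac h2\le\frac{\delta}{64}.
\]
To meet the deadline, \alg{} must finish every other task by $D-\ell$. Its lead $s$ is therefore its progress on the root, and $0\le s\le\ell$. Lemma~\ref{lem:lead} gives $s\le2H$, so $\E[s]\le\delta/32$.

\noindent\textbf{The hostile ending.} At most $s$ spot requests for the root can fail in the ending, or the deadline is missed. Until $\delta$ down slots have occurred, each request fails with conditional probability $\rho$. The expected number of requests in that period is therefore at most $\E[s]/\rho$. By Markov's inequality, $\delta$ down slots occur with probability at most $\rho\ell/\delta=1/4$. The expected progress of the root, apart from on-demand slots of the ending, is thus at most
\[
\E[s]+\frac{\E[s]}{\rho}+\frac\ell4\le\frac{\delta}{32}+\frac\ell8+\frac\ell4\le\frac\ell2 .
\]
The root has width $1/\ell$, so \alg{} pays at least $K/2$ in expectation. With~\eqref{eq:b} and $\theta\le1$, this gives
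\[
c\ge\frac{K}{2(h+1/\theta)}\ge\frac{\theta K}{2(h+1)} .
\]
In both cases $c=\Omega_h(\theta K)$, and $\theta K=(\lambda M^{h-2}K^2)^{1/3}$. Substituting $M$ proves the theorem for $h\ge2$.

\noindent\textbf{The case $h=1$.} Keep only the root, take $\theta=K^{-1/2}$, and define $\delta$, the last stage and the endings as above. On a hostile trace, an offline schedule runs the root in the ending and buys its at most $\delta$ down slots. Its on-demand work is at most $\delta/\ell\le\theta=1/(\theta K)$, as in~\eqref{eq:b}. The analysis of \alg{} is unchanged and gives $c=\Omega(\theta K)=\Omega(\sqrt K)$. \qed

\section{Final Thoughts}

For fixed depth, bounded spread and short slots, the worst-case price of unknown spot availability is $\Theta(K^{h/(h+1)})$. It does not grow with the size of the workflow beyond this value, and it is attained by letting waiting tasks pay jointly for their critical ancestors.

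These results determine growth in $K$. We have not optimized constants or run experiments, and Theorem~\ref{thm:upper} improves on the trivial bound only for price ratios well above current ones. Three questions remain open: the exact exponent on a single pool for $h\ge3$, the exact dependence on the spread, and the effect of the changeover delays modelled in~\cite{wu24}.

\end{document}
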